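# When Can Peers with Different Variational Families Learn Together?

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer-to-peer federated learning, each node of a graph updates a belief on its own data and pools it geometrically with its neighbors' beliefs. In practice the update is variational. We ask what happens when each node chooses its own Gaussian variational family, such as a mean-field family in its own coordinates. For linear regression, we prove that the network is consistent if and only if some distribution belongs to every family. This criterion does not depend on the graph, the weights, the priors or the division of the data. When it fails, the beliefs contract too fast, and for almost every true parameter the estimates converge to it with probability zero. For generic coordinates in dimension at least three, the failure extends to smooth log-concave likelihoods. We also exhibit three nodes that are exactly Bayesian in isolation and diverge exponentially once connected.

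## 1 Introduction

Lalitha et al. (2019a) train a model without a server by alternating a local Bayesian update with geometric pooling over a graph. They prove that this rule learns on a finite parameter set. To train neural networks, they replace the Bayesian update by variational inference, with the same family of diagonal Gaussians at each node.

A network without a controller has nobody to enforce that common choice, and its nodes have reasons to depart from it:

- **Unequal Resources:** One device can send a full covariance matrix, another a block-diagonal one, and a third a single variance.
- **Local Coordinates:** A mean-field approximation is best in coordinates that decorrelate the data, and these differ from node to node.

We therefore ask which variational families can be used together. A small example shows that the answer is not "all of them".

**Example 1 (Local Centering).** Two nodes observe $y=\theta_0+\theta_1x+\eta$ with standard normal noise. The feature $x$ is bounded and nonconstant, with mean $a_1=1$ at node 1 and $a_2=-1$ at node 2. Node $i$ centers its feature and treats the resulting coefficients $\theta_0+a_i\theta_1$ and $\theta_1$ as independent. In isolation, each node is consistent and its precision matrix is asymptotic to that of the exact posterior.

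Now let the nodes start from $\mathcal N(0,I)$ and pool with equal weights. The variational step at node $i$ acts on precision matrices by
$$\begin{pmatrix}p&q\\q&s\end{pmatrix}\mapsto\begin{pmatrix}p&a_ip\\a_ip&s+2p-2a_iq\end{pmatrix}.$$
Pooling cancels the off-diagonal entries and keeps the added $2p$. After $t$ rounds the precision is $\operatorname{diag}(t+1,\ t^2+O(t))$. The nodes claim a slope variance of about $t^{-2}$ from $2t$ samples, and our main theorem shows that they are inconsistent.

Call the families *compatible* if they have a common member. Our contributions are the following.

- For linear regression, compatibility is necessary and sufficient for learning (Theorem 1). The closest work, Lalitha et al. (2019b), adds a projection onto one shared family, but its theorem takes that family to be unrestricted. Wu and Uribe (2023) prove consistency for continuous parameters with exact updates. Paritosh et al. (2023) develop distributed Gaussian variational updates with a shared family. The guarantees of Lee et al. (2026) and Ohn (2026) for approximate online Bayes concern a single learner.
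- For generic incompatible families, learning fails for smooth log-concave models, including logistic and softmax regression (Theorem 2). By contrast, Oukaci et al. (2026) show that learning survives a broad class of heterogeneous *pooling rules*.
- To our knowledge, the cause of this failure is new. Campbell and How (2014) showed that merging variational posteriors goes wrong when they break label symmetries, but our posteriors are unimodal. Double counting is not the cause either: our weights sum to one, as in covariance intersection (Julier and Uhlmann, 1997). Overconfidence is known for a single mean-field projection (Margossian and Saul, 2023) and for fusion that ignores dependencies (Dagan and Ahmed, 2022). We determine when repeated projections destroy the consistency of the point estimates.

**Notation:** $[N]=\{1,\dots,N\}$, and $\preceq$ is the positive semidefinite order. Dropping a node index gives the tuple over all nodes. For $u\in\mathbb R^d$, let $\mathbf u=(u,\dots,u)$. For positive definite matrices, $Z_t\sim Z'_t$ means that the eigenvalues of $Z_t^{-1}Z_t'$ tend to 1. Constants $c,C>0$ may change from line to line. In almost sure statements they may depend on the sample path.

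## 2 Problem Setup

### 2.1 The Model

In round $t$, node $i\in[N]$ receives a batch $(X_{i,t},Y_{i,t})$. Batches are independent, and identically distributed over $t$. The law of the instances does not depend on the true parameter $\theta^*\in\mathbb R^d$. The labels have likelihood $l_i(\cdot\,;\theta^*,X_{i,t})$, and we put $\mathcal L_{i,t}(\theta)=-\log l_i(Y_{i,t};\theta,X_{i,t})$.

**Assumption 1.** $Y_{i,t}=X_{i,t}\theta^*+\eta_{i,t}$, where $X_{i,t}$ is a bounded random matrix with $d$ columns and $\eta_{i,t}$ is an independent standard normal vector. The parameter is globally learnable: $\sum_i\mathbb E[X_{i,1}^\top X_{i,1}]\succ0$.

A batch may be a single sample, and no node need be able to identify $\theta^*$ alone.

Node $i$ chooses a finite group $G_i$ of invertible $d\times d$ matrices and uses the family
$$\mathcal Q_i=\{\mathcal N(m,B^{-1}):\ m\in\mathbb R^d,\ B\succ0,\ g^\top Bg=B\text{ for all }g\in G_i\}.$$
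These covariance structures are the invariant normal models of Andersson (1975). The trivial group gives all Gaussians. Sign changes in a basis give the mean-field family in that basis, and sign changes of blocks give block mean-field families. Signed permutations give isotropic families. The families are **compatible** if $\bigcap_i\mathcal Q_i\ne\emptyset$.

### 2.2 The Communication Network

Node $i$ gives weight $W_{ij}\ge0$ to node $j$, with $\sum_jW_{ij}=1$. We call $(i,j)$ an edge if $W_{ij}>0$.

**Assumption 2.** The graph is strongly connected and every $W_{ii}$ is positive.

Let $v$ be the stationary distribution of $W$. Its entries are positive.

### 2.3 The Learning Criterion

Let $\mu_{i,t}$ be the estimate of node $i$ after round $t$. The network **learns** $\theta^*$ if
$$\mathsf P_{\theta^*}\big(\exists\, i:\ |\mu_{i,t}-\theta^*|>\epsilon\big)\to0\qquad\text{for every }\epsilon>0.$$

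## 3 Peer-to-peer Variational Learning Algorithm

We use the variational rule of Lalitha et al. (2019a), with $\mathcal Q_i$ in place of the shared family. All beliefs are distributions of the same parameter $\theta$ and are transmitted exactly.

> **Algorithm 1.** Start from arbitrary nondegenerate Gaussian priors $\rho_{i,0}$. In round $t$, each node $i$ does the following.
>
> 1. Observe $(X_{i,t},Y_{i,t})$.
> 2. Form the public belief $b_{i,t}=\arg\min_{q\in\mathcal Q_i}\ \mathbb E_q[\mathcal L_{i,t}]+D_{\rm KL}(q\,\|\,\rho_{i,t-1})$.
> 3. Receive the neighbors' public beliefs and set $\rho_{i,t}\propto\prod_jb_{j,t}^{W_{ij}}$.
> 4. Report the mode $\mu_{i,t}$ of $\rho_{i,t}$.

Write $b_{i,t}=\mathcal N(m_{i,t},B_{i,t}^{-1})$ and $\rho_{i,t}=\mathcal N(\mu_{i,t},\Lambda_{i,t}^{-1})$, and define
$$\Phi_i(Z)=\frac1{|G_i|}\sum_{g\in G_i}g^\top Zg,\qquad H_{i,t}=\mathbb E_{b_{i,t}}[\nabla^2\mathcal L_{i,t}],\qquad A_{i,t}=\Lambda_{i,t-1}+H_{i,t}.$$

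Our losses are convex with bounded Hessian. In coordinates that make $G_i$ orthogonal, the objective in step 2 is therefore strictly convex and coercive in the mean and the square root of the covariance. Hence it has a unique minimizer. There, its gradient in the covariance is $\frac12(A_{i,t}-B_{i,t})$, which must be orthogonal to all admissible covariances. Stationarity thus gives
$$B_{i,t}=\Phi_i(A_{i,t}),\qquad \Lambda_{i,t-1}(m_{i,t}-\mu_{i,t-1})=-\mathbb E_{b_{i,t}}[\nabla\mathcal L_{i,t}].\tag{1}$$
Pooling gives
$$\Lambda_{i,t}=\sum_jW_{ij}B_{j,t},\qquad \mu_t=M_tm_t,\qquad (M_t)_{ij}=W_{ij}\Lambda_{i,t}^{-1}B_{j,t}.\tag{2}$$
Note that $M_t\mathbf u=\mathbf u$. With $(TZ)_i=\sum_jW_{ij}\Phi_j(Z_j)$, we obtain
$$\Lambda_t=T^t\Lambda_0+\sum_{s=1}^tT^{t-s+1}H_s.\tag{3}$$

## 4 Analysis of Learning Algorithm

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If the families are compatible, then for every $\theta^*$, almost surely $\mu_{i,t}\to\theta^*$ for all $i$.*

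*(b) If they are incompatible, the parameters that the network learns all lie in one affine hyperplane. For Lebesgue-almost every $\theta^*$,*
$$\mathsf P_{\theta^*}\big(\mu_{i,t}\to\theta^*\text{ for all }i\big)=0.\tag{4}$$
*If, in addition, all the $X_{i,1}$ have rank $d$ with positive probability, then no parameter is learned and (4) holds for every $\theta^*$.*

*(c) If they are incompatible, there is a deterministic $\ell\neq0$ such that, almost surely, $\ell^\top\theta$ has variance $O(t^{-2})$ under every $\rho_{i,t}$.*

Appendix A contains the proof.

**Remark 1.** Compatibility is a global condition. If two incompatible nodes are joined by a long path of exact Bayesian nodes, every adjacent pair is compatible and the network still fails. The two nodes can have arbitrarily small centrality and need not hold any data.

**Remark 2.** In each round, the Kullback–Leibler discrepancies between the nodes' covariances are subtracted from the average entropy of the beliefs (Lemma 1). The network thus treats disagreement about the shape of the posterior as evidence. Part (b) needs more than this observation, because the matrices $M_t$ can amplify small updates (Section 5.2).

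### 4.1 Log-Concave Likelihoods

**Assumption 3.** The losses are twice continuously differentiable, with $0\preceq\nabla^2\mathcal L_{i,t}\preceq CI$ for a fixed $C$. Also $\mathbb E_\theta|\nabla\mathcal L_{i,1}(\theta)|<\infty$ for all $\theta$.

This covers logistic and softmax regression with bounded features. Call a subspace *invariant* if every $G_i$ preserves it. Call the families *irreducible* if the only invariant subspaces are $0$ and $\mathbb R^d$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let the families be irreducible and incompatible. There is $r>1$, depending only on $W$ and the groups, such that each $r^{-t}\Lambda_{i,t}$ converges to a positive definite matrix. Moreover, (4) holds for Lebesgue-almost every $\theta^*$.*

Appendix B contains the proof.

**Corollary 1.** *Let $d\ge3$, and let two of the nodes use mean-field families. For almost every choice of their two bases, the families are irreducible and incompatible, whatever the other nodes use.*

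*Proof.* Take the first basis to be standard, and let the second consist of the columns of $P$. An invariant subspace is spanned by a subset of each basis. If $P$ has no zero entry, it is therefore $0$ or $\mathbb R^d$.

A common precision $\operatorname{diag}(z)$ must satisfy $\sum_kz_kP_{ka}P_{kb}=0$ for all $a<b$. Take $P_{ka}=x_k^{a-1}$ with distinct $x_k>0$. The equations then include $\sum_kz_kx_k^n=0$ for $1\le n\le 2d-3$, which force $z=0$. So some $d\times d$ minor of the system is a nonzero polynomial in $P$, and it vanishes only on a null set. ∎

## 5 Examples

### 5.1 Local Preprocessing in Linear Regression

Theorem 1 separates two standard ways of decorrelating local data.

**Principal axes.** Suppose each node is mean-field along its own principal axes, or in any other orthonormal basis. Every family contains $\mathcal N(0,I)$, so the network always learns.

**Centering.** Write $\theta=(\theta_0,\theta')$, where $\theta_0$ is the intercept. Suppose node $i$ centers its features at $a_i$ and treats $\theta_0+a_i^\top\theta'$ as independent of $\theta'$. The first row of each of its precision matrices is a positive multiple of $(1,a_i^\top)$. Learning therefore fails as soon as two centers differ, however slightly.

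### 5.2 Exponential Divergence

Let $n_1,n_2,n_3\in\mathbb R^2$ be unit vectors with sum zero. Put $E_j=\frac1{10}I+\frac95n_jn_j^\top$, so that $\frac13\sum_jE_j=I$. Node $j$ has design $X_{j,t}=E_j^{1/2}$ and prior $\mathcal N(0,E_j^{-1})$.

Each node uses isotropic Gaussians in its own whitened coordinates, so $\Phi_j(Z)=\frac12\operatorname{tr}(E_j^{-1}Z)E_j$. In isolation it makes no approximation, since its exact posterior has precision $(t+1)E_j$. Connect the nodes with $W_{ii}=\frac1{15}$ and $W_{ij}=\frac7{15}$ for $i\neq j$.

**Proposition 1.** *For every $\theta^*$, almost surely $\max_i|\mu_{i,t}|\ge c\,(19/16)^t$ for all large $t$.*

*Proof.* By induction, $B_{j,t}=\beta_tE_j$ and $\Lambda_{j,t}=\beta_t(\frac75I-\frac25E_j)$, where $\beta_1=2$ and $\beta_{t+1}=\frac{662}{95}\beta_t+1$. Since $E_in_i=\frac{19}{10}n_i$, equation (2) gives
$$\tfrac{16}{25}\,n_i^\top\mu_{i,t}=-\tfrac{19}{25}\,n_i^\top m_{i,t}+\tfrac7{15}\,n_i^\top\sum_jE_jm_{j,t}.$$
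The last term vanishes on summing over $i$. Also, $n_i$ is an eigenvector of $A_{i,t}$, with an eigenvalue that does not depend on $i$. Hence $z_t=\sum_in_i^\top\mu_{i,t}$ satisfies
$$z_t=-\tfrac{19}{16}\big((1-\epsilon_t)z_{t-1}+\nu_t\big).$$
Here the $\epsilon_t\in(0,1)$ are deterministic and summable. The $\nu_t$ are independent centered Gaussians with positive, bounded variances. So $(-16/19)^tz_t$ converges almost surely to a nondegenerate Gaussian. ∎

The factor $-19/16$ does not involve $\beta_t$. It comes from the shapes of the precision matrices, not from their size.

## 6 Discussion and Future Work

For linear regression, nodes may choose their families freely once they agree on a single distribution that every family must contain. Nothing weaker suffices.

Beyond linear regression, we have proved only the negative direction, and only for irreducible families. Our results also assume that the variational problems are solved exactly. We leave open moment-matching updates, families not defined by symmetries (such as low rank plus diagonal), and nonconvex losses.

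## A Proof of Theorem 1

The lemmas are stated and proved in Section A.4.

### A.1 Preliminaries

Under Assumption 1, $H_{i,t}=X_{i,t}^\top X_{i,t}$, so the precisions depend only on the design. Let $X_t$ and $J_t$ be block diagonal, with blocks $X_{i,t}$ and $A_{i,t}^{-1}X_{i,t}^\top$. By (1) and (2), the error $e_t=\mu_t-\boldsymbol\theta^*$ satisfies
$$e_t=F_te_{t-1}+M_tJ_t\eta_t,\qquad F_t=M_t(I-J_tX_t).\tag{5}$$
Put $\Psi_{t,s}=F_t\cdots F_{s+1}$. A $d\times d$ matrix acts on a tuple of vectors node by node.

Write $\bar y=\sum_iv_iy_i$, $\mathbf W=W\otimes I$ and $\mathbf V=\mathbf 1v^\top\otimes I$. If $y_t=M_t(y_{t-1}+f_t)$, then $\Delta_t=(I-\mathbf V)y_t$ and $\bar y_t$ satisfy
$$\begin{aligned}\Delta_t&=(I-\mathbf V)M_t(\Delta_{t-1}+f_t),\\ \bar y_t&=\bar y_{t-1}+\bar f_t+\overline{(M_t-\mathbf W)(\Delta_{t-1}+f_t)}.\end{aligned}\tag{6}$$
By Assumption 2, $(I-\mathbf V)\mathbf W$ is a strict contraction in some norm.

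The map $T$ is the second-moment operator of a Markov jump linear system (Costa et al., 2005). For positive semidefinite tuples $Z$,
$$(TZ)_i\succeq c\,g^\top Z_jg\qquad\text{for every edge }(i,j)\text{ and }g\in G_j.\tag{7}$$
Define the growth rate
$$r(u)=\limsup_t\Big(\sum_iu^\top(T^tI)_iu\Big)^{1/t}.$$
Each set $\{u:r(u)\le x\}$ is a subspace, and it is invariant by (7). Put $r_0=1$, and let $r_1<\dots<r_p$ be the values of $r(\cdot)$ that exceed 1. With $U_a=\{u:r(u)\le r_a\}$, we have invariant subspaces
$$U_0\subset U_1\subset\dots\subset U_p=\mathbb R^d.$$
Either $U_0=0$ or $p=0$ may occur.

### A.2 Compatible Families

A common precision matrix gives a positive definite fixed point of $T$. Hence $T^tI$ is bounded and $p=0$. By Lemma 3, after a deterministic change of coordinates, $\Lambda_{i,t}$, $A_{i,t}$ and $B_{i,t}$ all equal $tI+O(t^{2/3})$ almost surely. Thus
$$M_t=\mathbf W+O(t^{-1/3}),\qquad A_{i,t}^{-1}=I/t+O(t^{-4/3}).$$

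Apply (6) to $e_t$, with $f_t=J_t(\eta_t-X_te_{t-1})$. Let $\kappa_t=\log t+\max_{k<t}|e_k|$. Almost surely $|\eta_t|=O(\log t)$, so $|f_t|=O(\kappa_t/t)$. The contraction then gives $|\Delta_t|=O(\kappa_t/t)$. With $\xi_{i,t}=X_{i,t}^\top\eta_{i,t}$,
$$\bar e_t=(I-\bar H_t/t)\,\bar e_{t-1}+\bar\xi_t/t+O(t^{-4/3}\kappa_t).$$
Since $\|I-\bar H_t/t\|\le1$ for large $t$, Gronwall's inequality gives $\kappa_t=O(\log^2t)$.

Put $H=\mathbb E\bar H_1\succ0$. Then $\bar e_t=(I-H/t)\bar e_{t-1}+w_t$, where
$$w_t=\frac{\bar\xi_t+(H-\bar H_t)\bar e_{t-1}}t+O(t^{-4/3}\log^2t).$$
The first term is a martingale difference with almost surely summable conditional variances, so $\sum_tw_t$ converges. Kronecker's lemma, applied in each eigendirection of $H$, gives $\bar e_t\to0$. As $\Delta_t\to0$, part (a) follows.

### A.3 Incompatible Families

If $p\ge1$, part (c) is contained in Lemma 4. If $p=0$, the matrix $\Xi$ of Lemma 3 is singular, and any nonzero $\ell\in\ker\Xi$ works.

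For part (b), we first show that some error shared by all nodes is never corrected.

**Claim.** *For almost every design, there are $u\in\mathbb R^d$ and finitely many rounds $s_1,\dots,s_n$ with $\liminf_t\sum_k|\Psi_{t,s_k}\mathbf u|>0$.*

**Case $p=0$.** Take $R(t)$ and $\Xi$ from Lemma 3, and let $R(t)=S_t^\top S_t$ be the Cholesky factorization. Let $P\ne0$ be the orthogonal projection onto $\ker\Xi$. The lemma gives
$$\|S_t^{-1}\|=O(t^{-1/2}),\quad\|PS_t^{-1}\|=O(t^{-1}),\quad S_tM_tS_t^{-1}\to\mathbf W,\quad S_tS_{t-1}^{-1}\to I.$$
The last limit holds because $S_tS_{t-1}^{-1}$ is the Cholesky factor of a matrix tending to $I$.

Fix a unit vector $u\in\ker\Xi$ and a large $s$. Put $y_t=\Psi_{t,s}\mathbf u$ and $\kappa_t=\max_{s\le k<t}|y_k|$. The estimates below are uniform in large $s$.

Equation (6) holds with $f_{i,t}=-A_{i,t}^{-1}H_{i,t}y_{i,t-1}$ and $\Delta_s=0$. Since $S_tA_{i,t}^{-1}S_t^\top\to I$, we have $|S_tf_t|\le Ct^{-1/2}\kappa_t$. The contraction gives $|S_t\Delta_t|\le Ct^{-1/2}\kappa_t$, and so $|\Delta_t|\le C\kappa_t/t$. The second line of (6) becomes
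$$\bar y_t-\bar y_{t-1}=-R(t)^{-1}\bar H_t\bar y_{t-1}+S_t^{-1}\zeta_t,\qquad|\zeta_t|=o(t^{-1/2})\,\kappa_t.\tag{8}$$
The right side equals $-\Xi\bar H_t\bar y_{t-1}/t+o(1/t)\kappa_t$.

Let $\Xi_\epsilon=\Xi+\epsilon P$ and $|x|_\epsilon=|\Xi_\epsilon^{-1/2}x|$. In this norm, $I-\Xi_\epsilon\bar H_t/t$ has norm at most 1 for large $t$, and $\epsilon P\bar H_t$ has norm at most $C\sqrt\epsilon$. Fix $\epsilon\le1$ with $C\sqrt\epsilon\le1/8$. Then
$$|\bar y_t|_\epsilon\le\Big(1+\frac1{8t}\Big)|\bar y_{t-1}|_\epsilon+o(1/t)\,\kappa_t.$$
The bound on $\Delta_t$ gives $\kappa_t\le C\max_{s\le k<t}|\bar y_k|_\epsilon$. For large $s$, this maximum therefore grows by a factor of at most $1+1/(4t)$ in round $t$. Hence $\kappa_t\le C(t/s)^{1/4}$.

Applying $P$ to (8) and summing, we get
$$|P\bar y_t-u|\le C\sum_{k>s}k^{-3/2}(k/s)^{1/4}\le Cs^{-1/2}.$$
For large $s$ this is below $1/2$, which proves the claim in this case.

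**Case $p\ge1$.** Take $S_t$ and $u$ from Lemma 4. Then $S_tM_tS_t^{-1}$ converges. Since $A_{i,t}\succeq\Lambda_{i,t-1}$, the matrices $S_{t-1}A_{i,t}^{-1}S_{t-1}^\top$ are bounded, and hence $S_{t-1}J_tX_t\to0$. It follows that $S_tF_tS_{t-1}^{-1}$ converges to some $F$, and that
$$S_t(\mathbf u-F_t\mathbf u)=S_tM_tJ_tX_t\mathbf u$$
is bounded.

Choose $\beta\in(1,\sqrt{r_p})$ different from the modulus of every eigenvalue of $F$. Apply Lemma 5 to the matrices $\beta^{-1}S_tF_tS_{t-1}^{-1}$ and the vectors $\beta^{-t}S_t\mathbf u$. It gives rounds $s_k$ and scalars $\alpha_k$ with
$$S_t\mathbf u=\sum_{k=1}^n\alpha_kS_t\Psi_{t,s_k}\mathbf u+O(\beta^t).$$
Now $|S_tu|\ge c\|S_t\|$ and $\beta^t=o(\|S_t\|)$. Dividing by $\|S_t\|$ proves the claim.

**Conclusion.** Fix a design for which the claim holds, and an infinite set $\tau$ of rounds. In the next three paragraphs, limits are taken along $\tau$. Call $\theta^*$ *reachable* if $e_t\to0$ with positive probability over the noise.

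Suppose $\theta^*$ is reachable, and fix $s$. By Fubini's theorem, for some values of the other noise variables, convergence holds for a set of $\eta_s$ of positive measure. By (5) this set is an affine subspace, so it is the whole space. Therefore
$$\Psi_{t,s}M_sJ_s\to0\qquad\text{for every }s.\tag{9}$$
Convergence is thus a tail event, and it has probability one. It then holds almost surely for both $\eta$ and $-\eta$. Averaging the two gives $\Psi_{t,0}(\mu_0-\boldsymbol\theta^*)\to0$.

Next, for every $u$, (9) gives
$$\Psi_{t,s}\mathbf u-\Psi_{t,s-1}\mathbf u=\Psi_{t,s}M_sJ_sX_s\mathbf u\to0.$$
So the subspace $K=\{u:\Psi_{t,s}\mathbf u\to0\}$ does not depend on $s$. By the claim, $K\ne\mathbb R^d$. Any two reachable parameters differ by an element of $K$, so they all lie in one affine hyperplane.

Suppose that all the $X_{i,s}$ have rank $d$ in some round $s$. Then $J_s$ is onto, so every $\mathbf u=M_s\mathbf u$ lies in the range of $M_sJ_s$. Now (9) would give $K=\mathbb R^d$, so no parameter is reachable. Under the additional hypothesis of (b), such a round exists almost surely.

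Taking $\tau=\mathbb N$ and integrating over the design proves both assertions about (4). Finally, if finitely many parameters are learned, there is a deterministic $\tau$ along which convergence is almost sure for each of them. They are then all reachable for almost every design. So no $d+1$ affinely independent parameters are learned, and under the additional hypothesis none is. ∎

### A.4 Lemmas

For a matrix $Z$ with positive eigenvalues, let $h(Z)=\operatorname{tr}(Z-I)-\log\det Z\ge0$. It tends to zero exactly when the eigenvalues tend to 1.

**Lemma 1.** *Let $Z_j\succ0$, $B_j=\Phi_j(Z_j)$ and $Z'=TZ$. Then*
$$\sum_iv_i\log\frac{\det Z_i'}{\det Z_i}=\sum_jv_j\,h(B_j^{-1}Z_j)+\sum_{i,j}v_iW_{ij}\,h(Z_i'^{-1}B_j).$$
*The same holds after restriction to an invariant subspace.*

*Proof.* Since $gB_j^{-1}g^\top=B_j^{-1}$ for $g\in G_j$, we have $\operatorname{tr}(B_j^{-1}Z_j)=\operatorname{tr}(B_j^{-1}\Phi_j(Z_j))=d$. Also $\sum_jW_{ij}Z_i'^{-1}B_j=I$. So the trace terms vanish, and the terms $\log\det B_j$ cancel because $v^\top W=v^\top$. ∎

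We use the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1). It states that if a linear map preserves a closed, pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone.

**Lemma 2.** *Let $\lambda$ be an eigenvalue of $T$ acting on tuples of bilinear forms on $U_a\times U_b$. Then $|\lambda|<\sqrt{r_ar_b}$, unless $a=b$ and $\lambda=r_a$.*

*Proof.* Put $\omega=\frac12\min_iW_{ii}/|G_i|$ and $T'=T-\omega\,\mathrm{Id}$. Each $(T'Z)_i$ is still a nonnegative combination of terms $g^\top Z_jg$.

On symmetric forms on $U_a$, the spectral radius of $T$ is at most $r_a$. That of $T'$ is an eigenvalue, so it is at most $r_a-\omega$. For any tuple $Z$ of bilinear forms, Cauchy–Schwarz gives
$$|(T'^tZ)_i(u,w)|\le C\,(T'^tI)_i(u,u)^{1/2}\,(T'^tI)_i(w,w)^{1/2}.$$
Hence
$$|\lambda-\omega|\le\sqrt{(r_a-\omega)(r_b-\omega)}\le\sqrt{r_ar_b}-\omega.$$
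The second inequality is strict if $a\ne b$. If $a=b$, this disc meets the circle $|\lambda|=r_a$ only at $r_a$. ∎

**Lemma 3.** *Let $p=0$. There are a deterministic matrix polynomial $R(t)$ and a matrix $\Xi\succeq0$ such that $R(t)^{-1}=\Xi/t+O(t^{-2})$ and, almost surely,*
$$\Lambda_{i,t}\sim A_{i,t}\sim B_{i,t}\sim R(t)\sim R(t-1)\qquad\text{for all }i.$$
*The matrix $\Xi$ is nonsingular if and only if the families are compatible. In that case $\Lambda_{i,t}$, $A_{i,t}$ and $B_{i,t}$ equal $t\,\Xi^{-1}+O(t^{2/3})$.*

*Proof.* By Lemma 2, $T^t$ is a polynomial in $t$ up to $O(e^{-ct})$. By (3), $\mathbb E\Lambda_{i,t}=R_i(t)+O(e^{-ct})$ for polynomials $R_i$. Global learnability and (7) give $T^N\mathbb EH_1\succeq cI$. Hence
$$\mathbb E\Lambda_{i,t}\succeq c\,\Gamma_i(t),\qquad\Gamma_i(t)=\sum_{k=0}^{t-N}(T^kI)_i.$$

*Lower bound.* By (7), the subspaces $\{u:\sup_tu^\top\Gamma_i(t)u<\infty\}$ coincide and are invariant. On this subspace $T^kI\to0$, while by Lemma 1 its average log-determinant cannot decrease. So the subspace is zero. By monotonicity and compactness of the sphere, $\lambda_{\min}(\Gamma_i(t))\to\infty$. Thus $R_i(t)^{-1}$ is a rational function tending to zero, and so $R_i(t)\succeq ctI$ for large $t$. Taking $R=R_1$ gives the stated expansion.

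*Concentration.* Polynomials $q$ of bounded degree satisfy
$$\max_{0\le k\le t}|q(k)|\le \frac Ct\sum_{k=0}^{t-N}|q(k)|$$
for large $t$, by rescaling to $[0,1]$ and equivalence of norms. Apply this to the polynomial part of $u^\top(T^kI)_iu$. For $k\le t$ it gives
$$(T^kI)_i\preceq\frac Ct\Gamma_i(t)+CI\preceq\frac CtR_i(t).$$
After normalization by $R_i(t)$, the independent terms in (3) therefore have norm at most $C/t$. Hoeffding's inequality and the Borel–Cantelli lemma give
$$R_i(t)^{-1/2}\Lambda_{i,t}R_i(t)^{-1/2}=I+O(t^{-1/3}).\tag{10}$$

*Agreement.* As $H_t$ is bounded, $A_{i,t}\sim\Lambda_{i,t-1}$. As $\det R_i$ is a polynomial, (10) gives $\det\Lambda_{i,t}/\det A_{i,t}\to1$. Lemma 1 with $Z=A_t$ then shows that $A_{j,t}\sim B_{j,t}\sim\Lambda_{i,t}$ on every edge. Assumption 2 gives all the stated equivalences.

If $\Xi$ is nonsingular, then $B_{i,t}/t\to\Xi^{-1}$ for every $i$, so $\Xi^{-1}$ is a common precision. Conversely, compatibility makes $T^kI$ bounded, so each $R_i$ has degree one. The leading coefficients are positive definite and agree, so they equal $\Xi^{-1}$. The error bound follows from (10) and (1). ∎

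**Lemma 4.** *Let $p\ge1$. Almost surely there are invertible matrices $S_t$, defined for large $t$, with the following properties.*

1. *$S_t^{-1}\to0$, and $S_tS_{t-1}^{-1}$ converges.*
2. *$S_t^{-\top}\Lambda_{i,t}S_t^{-1}$ and $S_t^{-\top}B_{i,t}S_t^{-1}$ converge to positive definite matrices.*
3. *$\|S_t\|\ge c\,r_p^{t/2}$, and some $u$ satisfies $|S_tu|\ge c\|S_t\|$.*
4. *For $\ell\perp U_{p-1}$, the variance $\ell^\top\Lambda_{i,t}^{-1}\ell$ decays exponentially.*

*Proof.* Let $V_0=U_0$, and let $V_a$ be the orthogonal complement of $U_{a-1}$ in $U_a$. Let $\Omega_t$ multiply $V_a$ by $r_a^{t/2}$. We work in an orthonormal basis adapted to these spaces.

*Expansion.* Restrict (3) to $U_a\times U_b$, with $(a,b)\ne(0,0)$. Eigenvalues of modulus below $\sqrt{r_ar_b}$ contribute $O((r_ar_b)^{t/2}e^{-ct})$. By Lemma 2, the only other eigenvalue is $r_a$, when $a=b$. On its generalized eigenspace, negative powers of $T$ decay exponentially. So that component of $\Lambda_t$ is
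$$T^t\Big(\Lambda_0+\sum_{s\ge1}T^{1-s}H_s\Big)+O(1).$$
Thus there are matrix polynomials $R_{i,a}$, depending on the design, with
$$\Omega_t^{-1}\Lambda_{i,t}\Omega_t^{-1}=\Lambda_{i,t}|_{U_0}\oplus R_{i,1}(t)\oplus\dots\oplus R_{i,p}(t)+O(e^{-ct}).\tag{11}$$
The restriction to $U_0$ obeys the same recursion with $p=0$, so Lemma 3 describes the first block.

Each $g\in G_j$ is block upper triangular. So $\Omega_tg\Omega_t^{-1}=\bigoplus_ag_a+O(e^{-ct})$, where the $g_a$ are its diagonal blocks. Hence $B_{j,t}$ has an expansion like (11), with blocks $B_{j,t}|_{U_0}$ and
$$\tilde R_{j,a}(t)=\frac1{r_a|G_j|}\sum_{g\in G_j}g_a^\top R_{j,a}(t-1)g_a.$$
Polynomials that differ by $O(e^{-ct})$ are equal, so $R_{i,a}=\sum_jW_{ij}\tilde R_{j,a}$.

*Positivity.* The principal minors of $R_{i,a}(t)$ are polynomials bounded below by $-Ce^{-ct}$. So $R_{i,a}(t)\succeq0$ for large $t$. On every edge we then have
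$$R_{i,a}(t)\succeq c\,\tilde R_{j,a}(t),\qquad \tilde R_{j,a}(t)\succeq c\,R_{j,a}(t-1).\tag{12}$$
The kernels therefore decrease in $t$ and stabilize at a subspace independent of $i$. A vector $w$ in this subspace has $w^\top\Lambda_{i,t}w=O(r_a^te^{-ct})$ for all $i$. Since $\Lambda_t\succeq cT^tI$, this gives $w\in U_{a-1}\cap V_a=0$. So $R_{i,a}(t)\succ0$ for large $t$.

*Comparability.* By (12) and strong connectivity, the polynomials $\det R_{i,a}$ have the same degree for all $i$. If $Z\succeq cZ'\succ0$ and $\det Z\le C\det Z'$, then $Z\preceq C'Z'$. Thus, for fixed $a$, all the matrices $R_{i,a}(t)$, $R_{i,a}(t-1)$ and $\tilde R_{i,a}(t)$ lie within constant factors of each other.

*The frame.* For $a\ge1$, let $R_{1,a}(t)=L_a(t)^\top L_a(t)$ be the Cholesky factorization. Let $L_0(t)$ be the Cholesky factor of the polynomial $R(t)$ that Lemma 3 gives on $U_0$. Define
$$S_t=\Big(\bigoplus_aL_a(t)\Big)\Omega_t.$$
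For $a\ge1$, the matrices
$$L_a^{-\top}R_{i,a}L_a^{-1},\qquad L_a^{-\top}\tilde R_{i,a}L_a^{-1},\qquad L_a(t)L_a(t-1)^{-1}$$
are bounded and have bounded inverses. Each entry is a rational function times the square root of a rational function, so they converge. For $a=0$, the corresponding matrices tend to $I$ by Lemma 3.

The $L_a^{\pm1}$ grow at most polynomially, so the error in (11) remains negligible. Also $L_0^{-1}\to0$. This proves properties 1, 2 and 4. For property 3, note that the last block of $S_t$ dominates. Take for $u$ a basis vector of $V_p$ whose diagonal entry in $R_{1,p}$ has the largest degree. ∎

The last lemma uses the standard Green's function argument for exponential dichotomies (see Coppel, 1978).

**Lemma 5.** *Let $F_t\to F$, where $F$ has no eigenvalue of modulus one, and put $\Psi_{t,s}=F_t\cdots F_{s+1}$. Suppose that $f_t=z_t-F_tz_{t-1}$ is bounded. Then $z_t$ differs by a bounded sequence from a finite linear combination of the sequences $t\mapsto\Psi_{t,s}z_s$.*

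*Proof.* Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $F$ inside and outside the unit circle. Put $\mathcal G_k=F^k\Pi_-$ for $k\ge0$ and $\mathcal G_k=-F^k\Pi_+$ for $k<0$, with inverses taken on the range of $\Pi_+$. Then $\|\mathcal G_k\|\le C\gamma^{2|k|}$ for some $\gamma\in(0,1)$.

For $k>s_0$, consider the equation
$$x_t=\mathcal G_{t-k}f_k+\sum_{j>s_0}\mathcal G_{t-j}(F_j-F)x_{j-1},\qquad t\ge s_0.$$
If $s_0$ is large, the right side is a contraction in the norm $\sup_t\gamma^{-|t-k|}|x_t|$, uniformly in $k$. Its fixed point $x^{(k)}$ satisfies
$$x_t^{(k)}=F_tx_{t-1}^{(k)}+\mathbb 1\{t=k\}f_k,\qquad|x_t^{(k)}|\le C\gamma^{|t-k|}.$$

Put $a_s=z_{s_0}-\sum_{s_0<k\le s}x^{(k)}_{s_0}$ and $a_\infty=\lim_sa_s$. Comparing recursions and initial values gives, for $t\ge s$,
$$\Psi_{t,s}z_s=\Psi_{t,s_0}a_s+\sum_{s_0<k\le s}x_t^{(k)},\qquad z_t=\Psi_{t,s_0}a_\infty+\sum_{k>s_0}x_t^{(k)}.$$
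Both sums are bounded in $t$. The span of the $a_s$ is finite-dimensional, hence closed, so $a_\infty$ is a finite linear combination of them. ∎

## B Proof of Theorem 2

*Precisions.* The cone theorem gives a nonzero positive semidefinite tuple $E$ with $TE=rE$. By (7), the kernels of the $E_i$ coincide and are invariant, so they are zero. Lemma 1 gives $r\ge1$. Equality would force $E_j=\Phi_j(E_j)=E_i$ on every edge, making the families compatible. Hence $r>1$.

Comparison with $E$ shows that $cr^tI\preceq T^tI\preceq Cr^tI$. Thus $p=1$, $r_1=r$, and $T/r$ has bounded powers on symmetric tuples. By Lemma 2, which does not involve the data, these powers converge exponentially fast.

Since $H_t$ is bounded, (3) shows that $r^{-t}\Lambda_t$ converges exponentially fast. The limit is positive definite because $\Lambda_t\succeq T^t\Lambda_0$. By (1) and (2), $M_t=M+O(e^{-ct})$ for some matrix $M$.

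*Convergence would be exponentially fast.* Work on the event that $e_t=\mu_t-\boldsymbol\theta^*\to0$. Almost surely $|\nabla\mathcal L_{i,t}(\theta^*)|=O(t)$. By (1) and the Hessian bound,
$$|m_{i,t}-\mu_{i,t-1}|\le Cr^{-t}\big(t+|m_{i,t}-\mu_{i,t-1}|\big).$$
Hence $e_t=Me_{t-1}+f_t$ with $f_t=O(e^{-ct})$.

The component of $e_t$ belonging to eigenvalues of modulus below 1 decays exponentially. On the complementary spectral subspace, negative powers of $M$ grow at most polynomially. There, $z_t=e_t+\sum_{k>t}M^{t-k}f_k$ satisfies $z_t=Mz_{t-1}$ and $z_t\to0$, which forces $z_t=0$. Thus $e_t=O(e^{-ct})$.

*Such speed is possible only on a null set.* We use a superefficiency argument in the manner of Le Cam (1953). Put
$$\pi_t(\theta)=\mathsf P_\theta(|\mu_{1,t}-\theta|\le1/t).$$
By the previous step, the probability in (4) is at most $\liminf_t\pi_t(\theta^*)$.

The divergence $\mathbb E_\theta[\mathcal L_{i,1}(\theta')-\mathcal L_{i,1}(\theta)]$ is minimized at $\theta'=\theta$. By the Hessian bound, it is at most $C|\theta'-\theta|^2$. Fix a unit vector $w$ and an integer $n$, and let $\theta_j=\theta+3jw/t$ for $j\in[n]$. By Pinsker's inequality, the laws of the first $t$ rounds under $\theta_j$ and $\theta$ are within $Cn/\sqrt t$ in total variation. The events $\{|\mu_{1,t}-\theta_j|\le1/t\}$ are disjoint, so
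$$\sum_{j=1}^n\pi_t(\theta+3jw/t)\le1+Cn^2/\sqrt t.$$
Integrating over $|\theta|\le K+1$ gives $\limsup_t\int_{|\theta|\le K}\pi_t\le C_K/n$. Since $n$ and $K$ are arbitrary, Fatou's lemma gives $\liminf_t\pi_t(\theta)=0$ for almost every $\theta$. ∎
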